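# Short proofs of the cost bounds for perturbed iterative methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linearly and superlinearly convergent iterations in which a step of precision $\delta$ costs $c(\delta)$. Kacewicz proved that, under growth conditions on $c$, an $\varepsilon$-approximation can be computed at cost $O(c(\varepsilon))$. For two slowly growing cost functions he obtained the bound $O(c(\varepsilon)^2)$, and he gave matching lower bounds. We give shorter proofs that treat both types of convergence together. The error analysis reduces to the fact that an average does not exceed a maximum. The quadratic lower bound follows by counting the final steps. As in the original work, the lower bounds concern perturbations that do not accelerate convergence and are paid for according to their size, and the quadratic one needs a limit on the speed of the exact method along the run. In the worst case over perturbations, the assumptions on the perturbations can be dropped.

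## 1. Introduction

The steps of an iterative method can often be computed only approximately, with a precision that the user selects and pays for. Variable precision arithmetic and shooting methods for boundary-value problems are two examples. One then asks how to distribute precision among the steps, and how large the total cost must be.

It has long been known that the precision should increase during the computation. Brent [3] analyzed zero-finding methods in multiple-precision arithmetic, where the costs of successive steps form a geometric series. Kacewicz [1] considered general cost functions and both linear and superlinear convergence, and proved upper bounds ([1, Theorems 1 and 2]) with matching lower bounds ([1, Theorem 3]). More recently, Weissmann, Wilson and Zech [4] treated linear convergence with a power cost function, and Van Dessel and Glineur [5] optimized the precisions for methods whose error bound is additive in the perturbations. Both papers proceed by solving a constrained minimization problem.

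Our purpose is to simplify the proof of Theorems 1–3 of [1], keeping their precision sequences, numbers of steps and classes of cost functions. There are two changes.

The error analysis in [1] uses two auxiliary sequences, which are compared with the errors in reverse order, and four lemmas. We observe instead that the error after a step is bounded by an average, and hence by the maximum, of the contracted old error and the precision. This single inequality replaces all four lemmas (Section 2).

The quadratic lower bound in [1] starts with a reduction to a decreasing subsequence of errors, whose justification is omitted. It then estimates the length of every stage by comparison with the exact iteration, and bounds the resulting weighted sum by a telescoping sum of squares. We need none of these steps. If $e_s$ is the error after $s$ steps, then $c(e_s)$ grows by at most a constant per step. Its final passage from $c(\varepsilon)/2$ to $c(\varepsilon)$ therefore takes $\Omega(c(\varepsilon))$ steps, each of cost $\Omega(c(\varepsilon))$ (Section 4). Keeping only the upper half of a sum is a familiar device, as in the elementary lower bound for $\log n!$.

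We retain two short ingredients of the earlier proofs: the geometric summation of costs [1, 3], and the triangle inequality that bounds a precision by an error [1]. Section 5 shortens the application to boundary-value problems, given the discretization estimates of [2]. Sections 2–4 use no outside results.

## 2. Iterations with perturbations

Let $\alpha\in\mathbb R^d$ solve $F(x)=0$, and let $\phi(x)=\phi(x,F)$ be an iterative method defined on the ball $U=\{x:\|x-\alpha\|\le R\}$. We assume that one of the following estimates holds for all $x\in U$:

$$
\begin{aligned}
&\text{superlinear case:} && \|\phi(x)-\alpha\|\le \tfrac12 S\|x-\alpha\|^p, && p>1,\ S>1,\\
&\text{linear case:} && \|\phi(x)-\alpha\|\le q\|x-\alpha\|, && 0<q<1.
\end{aligned}
\tag{1}
$$

In the superlinear case we put $w=1$ and $S_1=S^{1/(p-1)}$, and assume $S_1R<1$, as in [1]. In the linear case we put $w=1-q$ and $\rho=(1+q)/2$, and $R$ need not be small.

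A *run* of the perturbed method starts at $x_0\in U$ and has the form

$$
x_s=\phi(x_{s-1})+\gamma_s,\qquad \|\gamma_s\|\le\tfrac12 w\sigma_s,\qquad s=1,\dots,n.
\tag{2}
$$

The number $\sigma_s>0$ is the precision of step $s$, and $e_s=\|x_s-\alpha\|$ is the error. The steps are grouped into consecutive *stages*, within each of which the precision is constant. A stage may consist of one step.

### 2.1. The cost of a run

The cost function $c:(0,\infty)\to(0,\infty)$ is nonincreasing, and $c(\delta)\to\infty$ as $\delta\to0$. The basic examples are given, for small $\delta$, by a positive power of $1/\delta$, by $C\log(1/\delta)$, and by $C\log\log(1/\delta)$, where $\log=\log_2$. A run ending with $e_n\le\varepsilon$ has total cost

$$
TC(\varepsilon)=\sum_{s=1}^n c(\sigma_s).
$$

### 2.2. The error after a stage

For $0<t\le R$ define

$$
\begin{aligned}
&\text{superlinear case:} && g(t)=St^p, && \lambda(t)=\log_p\log\frac1{S_1t},\\
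&\text{linear case:} && g(t)=\rho t, && \lambda(t)=\log_{1/\rho}\frac1t,
\end{aligned}
$$

and set $g(0)=0$, $\lambda(0)=+\infty$. In both cases $\lambda$ is decreasing, $g(t)\le t$, and $\lambda(g(t))=\lambda(t)+1$. (In the superlinear case, note that $S_1g(t)=(S_1t)^p$.)

**Lemma 1.** *If $e_{s-1}\le R$ and $\sigma_s\le R$, then*

$$
e_s\le\max\{g(e_{s-1}),\sigma_s\}\le R.
\tag{3}
$$

*Consequently, for $0<b<a\le R$, an error of at most $a$ is reduced to at most $b$ by $\lceil\lambda(b)-\lambda(a)\rceil$ steps of precision $b$.*

**Proof.** By (1) and (2), and since $q\le\rho^2$ in the linear case, we have respectively

$$
e_s\le\tfrac12 g(e_{s-1})+\tfrac12\sigma_s,
\qquad
e_s\le\rho\, g(e_{s-1})+(1-\rho)\sigma_s.
\tag{4}
$$

Both right-hand sides are averages of $g(e_{s-1})$ and $\sigma_s$, which proves (3). For $\sigma_s=b$, inequality (3) gives $\lambda(e_s)\ge\min\{\lambda(e_{s-1})+1,\lambda(b)\}$. The error $e$ after $l$ such steps thus satisfies $\lambda(e)\ge\min\{\lambda(a)+l,\lambda(b)\}$. $\square$

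## 3. Particular precision sequences: upper bounds

Let $R=\delta_0>\delta_1>\cdots$ tend to zero. Given $\varepsilon<R$, let $k$ be the first index with $\delta_k\le\varepsilon$. We perform $k$ stages with precisions $\delta_1,\dots,\delta_{k-1},\varepsilon$ and lengths

$$
l_i=\lceil\lambda(\delta_i)-\lambda(\delta_{i-1})\rceil\quad(i<k),
\qquad
l_k=\lceil\lambda(\varepsilon)-\lambda(\delta_{k-1})\rceil.
\tag{5}
$$

This is the implementation used in [1]. By Lemma 1, its final error is at most $\varepsilon$ for all perturbations allowed by (2).

The three sequences considered in [1] can be written as

$$
\delta_i=L\delta_{i-1}^M,\qquad
\begin{cases}
M>1,\ \ L=1\ \text{ or }\ L=S_1^{M-1} & \text{(superlinear case)},\\
M=1,\ \ L=\rho & \text{(linear case)}.
\end{cases}
\tag{6}
$$

We assume that there are $K>1$ and $\hat\delta>0$ such that

$$
c(L\delta^M)\ge Kc(\delta)\qquad\text{for }0<\delta\le\hat\delta.
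\tag{7}
$$

This is condition (24) or (30) of [1], required only for the selected $L$ and $M$.

The increments $\lambda(\delta_i)-\lambda(\delta_{i-1})$ tend to $\log_pM$ in the superlinear case and equal $1$ in the linear case. Hence all lengths (5) are bounded by a number $l$ independent of $\varepsilon$, with $l=1$ in the linear case.

Let $A$ be the sum of the finitely many $c(\delta_i)$ with $\delta_i>\hat\delta$. For the other indices $i<k$, condition (7) and $\delta_{k-1}>\varepsilon$ give $c(\delta_i)\le K^{-(k-1-i)}c(\varepsilon)$. Therefore

$$
TC(\varepsilon)\le l\Big(A+\frac K{K-1}\,c(\varepsilon)+c(\varepsilon)\Big)
=l\Big(\frac{2K-1}{K-1}+o(1)\Big)c(\varepsilon).
$$

Without (7), we can still use a single stage, which costs $\lceil\lambda(\varepsilon)-\lambda(R)\rceil\,c(\varepsilon)$. This proves Theorems 1 and 2 of [1], together with the quadratic bounds that accompany them.

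**Theorem 1.** *Let $\phi$ be as in Section 2, implemented with the stage lengths (5). Then the final error is at most $\varepsilon$, and the following bounds hold as $\varepsilon\to0$.*

(i) *If the precisions are given by (6) and $c$ satisfies (7), then $TC(\varepsilon)=O(c(\varepsilon))$. In the linear case, for all small $\varepsilon$,*

$$
TC(\varepsilon)\le\frac{2(2K-1)}{K-1}\,c(\varepsilon).
$$

(ii) *If $c(\delta)=C\log\log(1/\delta)$ in the superlinear case, or $c(\delta)=C\log(1/\delta)$ in the linear case, then a single stage gives $TC(\varepsilon)=O(c(\varepsilon)^2)$.*

## 4. General precision sequences: lower bounds

Fix $x_0\ne\alpha$, and consider a run with $e_n\le\varepsilon<e_0$. Its precisions and stage lengths are arbitrary, and its errors need not decrease. We work under the following assumptions.

(A) *Perturbations do not accelerate convergence:* $\|\phi(x_{s-1})-\alpha\|\le e_s$ for every $s$.

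(B) *A stage is charged for the precision it delivers:* $\|\gamma_t\|=\frac12w\sigma_t$ whenever step $t$ ends a stage.

(C) *There are $K_1>0$ and $\delta'>0$ such that $c(4\delta/w)\ge K_1c(\delta)$ for $0<\delta\le\delta'$.*

Assumption (A) is the one-step case of condition (35) of [1]. Assumption (C) is a special case of condition (36) there, and holds for all the examples in Section 2.1. Convention (B) is implicit in [1], where $\sigma\le4\varepsilon/w$ is inferred from $\|\gamma\|\le2\varepsilon$. A statement about an individual run needs such a convention, since otherwise every perturbation could vanish while every step is charged only $c(R)$.

If step $t$ ends a stage, then (A) and (B) give

$$
\tfrac12w\sigma_t=\|\gamma_t\|\le e_t+\|\phi(x_{t-1})-\alpha\|\le2e_t .
$$

By (C), it follows that

$$
c(\sigma_t)\ge K_1c(e_t)\qquad\text{if step $t$ ends a stage and }e_t\le\delta'.
\tag{8}
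$$

Taking $t=n$, we obtain $TC(\varepsilon)\ge K_1c(\varepsilon)$ for $\varepsilon\le\delta'$.

For the quadratic bound we limit the speed of the exact method, as in conditions (39) and (43) of [1].

(D) *The run stays in $U$, and $\|\phi(x)-\alpha\|\ge h(\|x-\alpha\|)$ on $U$. Here $h(t)=\hat St^{\tilde p}$ with $\hat S>0$, $\tilde p\ge p$ in the superlinear case, and $h(t)=\hat qt$ with $0<\hat q<1$ in the linear case.*

In [1] this estimate is assumed near $\alpha$ and applied along the run. We make the location of the run explicit, because outside that neighborhood $\phi$ might map a point directly to $\alpha$. By (3), the run stays in $U$ whenever all precisions are at most $R$.

Let $c(\delta)=C\log\log(1/\delta)$ or, in the linear case, $c(\delta)=C\log(1/\delta)$. Then $c(h(t))-c(t)$ has a finite limit as $t\to0$. Since $c(h(t))$ is bounded for $t$ away from zero, there is $B>0$ such that $c(h(t))\le c(t)+B$ on $(0,R]$. From (A) and (D) we have $e_s\ge h(e_{s-1})>0$, so

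$$
c(e_s)\le c(e_{s-1})+B,\qquad s=1,\dots,n.
\tag{9}
$$

Take $\varepsilon$ so small that $c(\varepsilon)/2$ exceeds both $c(e_0)$ and $c(\delta')$. Let $m$ be the *last* index with $c(e_m)<c(\varepsilon)/2$. Since $c(e_n)\ge c(\varepsilon)$, inequality (9) shows that

$$
n-m\ge\frac{c(\varepsilon)}{2B}.
$$

Each of the last $n-m$ steps belongs to a stage ending at some $t>m$. There $c(e_t)\ge c(\varepsilon)/2$, and in particular $e_t<\delta'$. By (8), each of these steps costs at least $K_1c(\varepsilon)/2$. Multiplying the number of steps by this cost completes the proof of Theorem 3 of [1], which we state as follows.

**Theorem 2.** *Fix $x_0\ne\alpha$ and let $c$ satisfy* (C). *For all sufficiently small $\varepsilon$, every run that satisfies* (A) *and* (B) *and ends with error at most $\varepsilon$ has the following properties.*

(i) $TC(\varepsilon)\ge K_1c(\varepsilon)$.

(ii) *If* (D) *holds, and $c(\delta)=C\log\log(1/\delta)$ or, in the linear case, $c(\delta)=C\log(1/\delta)$, then*

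$$
TC(\varepsilon)\ge\frac{K_1}{4B}\,c(\varepsilon)^2.
$$

We add two remarks, neither of which is needed above.

**Remark 1.** In the worst case over perturbations, (A) and (B) need not be assumed. Consider any rule, possibly adaptive, that selects precisions $\sigma_s\le R$ and stops with error at most $\varepsilon$ for all perturbations allowed by (2). Give $\gamma_s$ the norm $\frac12w\sigma_s$ and the direction of $\phi(x_{s-1})-\alpha$ (any direction if this vector is zero). Then

$$
e_s=\|\phi(x_{s-1})-\alpha\|+\tfrac12w\sigma_s .
$$

This run satisfies (A) and (B), and it stays in $U$ by (3). Theorem 2 therefore bounds the worst-case cost of the rule.

**Remark 2.** Counting all steps from the end gives the optimal order for every cost function satisfying (C), among runs satisfying (A), (B) and (D). Put

$$
\psi=c\circ\lambda^{-1},\qquad J(\varepsilon)=\int_{\lambda(e_0)}^{\lambda(\varepsilon)}\psi(u)\,du .
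$$

The function $\psi$ is nondecreasing. After decreasing $K_1$, we may take $\delta'=R$. As in (9), $\lambda(e_s)$ grows by at most a constant $B'>0$ per step. Hence, whenever $j\ge0$ and $u_j=\lambda(\varepsilon)-jB'$ exceeds $\lambda(e_0)$, step $n-j$ exists and by (8) costs at least $K_1\psi(u_j)$. Summation gives $TC(\varepsilon)\ge K_1J(\varepsilon)/B'$.

On the other hand, the sequence $\delta_i=g(\delta_{i-1})$ uses one step per stage and costs

$$
\sum_{i=1}^{k-1}\psi(\lambda(R)+i)+c(\varepsilon)\le J(\varepsilon)+2c(\varepsilon)+O(1).
$$

Together with Theorem 2(i), this shows that the optimal order is $c(\varepsilon)+J(\varepsilon)$.

## 5. Application to boundary-value problems

Consider the problem

$$
z'(t)=f(t,z(t)),\quad t\in[a,b],\qquad P(z(a),z(b))=0,
$$

in the setting of [2], where $f$ has bounded continuous partial derivatives up to order $r\ge2$. Let $\operatorname{comp}(\varepsilon)$ be the least number of functionals of $f$ that suffices to approximate $z$ within $\varepsilon$ in the supremum norm. Put $\nu=r$ if the functionals are values of $f$ and its derivatives, and $\nu=r+1$ if arbitrary linear functionals are allowed. Shooting reduces the problem to an equation for $\alpha=z(a)$.

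We use the following results of [2], in the form recalled in [1, Section 5].

(a) For every sufficiently large $m$, an approximate Newton step from a point of $U$ can be computed from $O(m)$ functionals, and it satisfies

$$
e_s\le\tfrac12Se_{s-1}^2+M_1m^{-(\nu-1)}e_{s-1}+M_2m^{-\nu}.
$$

The constants $S$, $M_1$, $M_2$ do not depend on $m$. As in Section 2, we assume $S>1$, $SR<1$, and that a starting point in $U$ is available.

(b) Given $\alpha$ with error $O(m^{-\nu})$, a further $O(m)$ functionals yield $z$ with error $O(m^{-\nu})$.

(c) For some boundary function $P$, we have $\operatorname{comp}(\varepsilon)=\Omega(\varepsilon^{-1/\nu})$.

In [1] the mixed term in (a) is handled by first iterating to accuracy $m^{-(\nu-1)}$ and then making one more Newton step. It can instead be absorbed at once. Choose $\theta>0$ with $(S+\theta)R<1$. Since $2(\nu-1)\ge\nu$, the arithmetic–geometric mean inequality turns (a) into

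$$
e_s\le\tfrac12(S+\theta)e_{s-1}^2+\tfrac12\big(M_1^2/\theta+2M_2\big)m^{-\nu}.
$$

Given $\sigma_s\le R$, take the least admissible $m$ for which the last term is at most $\sigma_s/2$. We obtain the first inequality in (4), with $p=2$ and $S+\theta$ in place of $S$. This is the only property of a step used in Theorem 1. The step costs at most $c(\sigma_s)=C\sigma_s^{-1/\nu}$, and this function satisfies (7). Theorem 1 and (b) now give the upper bound in the following result of [1], and (c) gives the lower bound.

**Theorem 3.** *Under* (a) *and* (b), *$\operatorname{comp}(\varepsilon)=O(\varepsilon^{-1/\nu})$. For a boundary function as in* (c), *$\operatorname{comp}(\varepsilon)=\Theta(\varepsilon^{-1/\nu})$ as $\varepsilon\to0$.*

Only (a)–(c) and $\nu\ge2$ were used. The same deduction therefore applies, given the corresponding estimates, to the scalar second-order problem also treated in [1, 2].

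## References

[1] B. Kacewicz, How to minimize the cost of iterative methods in the presence of perturbations, *J. Complexity* 19 (2003).

[2] B. Kacewicz, Complexity of nonlinear two-point boundary-value problems, *J. Complexity* 18 (2002).

[3] R. P. Brent, Multiple-precision zero-finding methods and the complexity of elementary function evaluation, in: J. F. Traub (Ed.), *Analytic Computational Complexity*, Academic Press, New York, 1976, pp. 151–176; arXiv:1004.3412.

[4] S. Weissmann, A. Wilson, J. Zech, Multilevel optimization for inverse problems, arXiv:2204.13732, 2022.

[5] G. Van Dessel, F. Glineur, Optimal inexactness schedules for tunable oracle based methods, arXiv:2309.07787, 2023.
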